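# Local generation of uniform Choquet capacities for Bayesian choice, ranking and sorting

Claude

*Autonomous unpublished manuscript*

## Abstract

A capacity on $n$ criteria has $2^n-2$ parameters, but a decision problem involves only the level sets of its alternatives. Benabbou, Perny and Viappiani showed that the other coalitions can be dropped from minimax regret computations, and proposed Bayesian elicitation as a direction for research. In a Bayesian approach, these coalitions must instead be integrated out.

This paper shows that, for the uniform prior on all capacities, this can be done in time polynomial in $n$. For every constant $c$, the values of a uniform capacity on any $n^c$ coalitions can be generated jointly with error $n^{-c}$. Their law is close to a projection of the uniform law on a polytope of polynomial size, which yields polynomial-time posterior sampling with small expected error. The analysis also identifies the local limit law of a uniform capacity and the second term in the logarithm of the number of linear extensions of the Boolean lattice.

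*Keywords:* multicriteria decision making, Choquet integral, capacity, Bayesian elicitation, random generation, linear extensions.

## 1. Introduction

The Choquet integral models interactions between criteria by giving a weight to every coalition. Its exponential number of parameters is usually handled by restricting the capacity. Benabbou, Perny and Viappiani [1] avoided such restrictions by asking the Decision Maker (DM) only for bounds on individual weights. Any locally consistent assignment to a family of coalitions then extends to an admissible capacity [1, Proposition 1], so regrets can be computed from the level sets alone. Their paper closes by proposing a Bayesian approach, in the spirit of [2].

Local consistency does not suffice for that purpose. Under the uniform prior, which is standard in stochastic multicriteria analysis [3], the density of a partial assignment is proportional to the *volume* of its set of extensions. This is an integral in exponential dimension. The uniform generation of capacities has therefore received sustained attention [4, 5]. Methods with guarantees generate a linear extension of the Boolean lattice. With $d=2^n-2$, this takes $O(d^3\log d)$ steps [6, 7], recently reduced to $O(d^2\log d)$ [8]. Any method that produces the whole capacity needs time $\Omega(2^n)$.

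We show that the whole capacity is not needed.

*Generation.* The restriction of a uniform capacity to any polynomial family of coalitions can be generated in polynomial time, to any inverse polynomial accuracy (Section 4).

*Elicitation.* This restriction has a compact formulation, with monotonicity and boundary constraints as in [1]. Posteriors for choice, ranking and sorting can then be sampled in polynomial time, with small error on average over the prior (Section 5).

*Counting.* The number $e_n$ of linear extensions of the Boolean lattice satisfies
$$\ln e_n=\sum_k\ln\binom nk!+\Big(\frac{\pi^2}{3}+o(1)\Big)\frac{2^n}{n}$$
(Section 6). The second term was known to lie between $0$ and $O(2^n\ln n/n)$ [9, 10].

Local access to large random objects is studied in [11], and recursive local samplers such as [12] evaluate only the variables they need. The latter rely on the decay of worst-case boundary influence. This fails for capacities: shifting all values around a region shifts the values inside by the same amount. We use instead a recursion whose limit is the equation found by Aldous for the random assignment problem [13], and remove its invariance under shifts by an exact counting identity.

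## 2. Background and notations

### 2.1. Uniform capacities

Let $N=\{1,\dots,n\}$. A *capacity* is a monotone function $v:2^N\to[0,1]$ with $v(\emptyset)=0$ and $v(N)=1$. The Choquet integral of $x\in[0,1]^n$ is $C_v(x)=\int_0^1v(\{i:x_i\ge t\})\,dt$. It is linear in the values of $v$ on at most $n$ *level sets*.

From now on $v$ is uniform on the polytope $\Theta\subset\mathbb R^d$ of capacities, and $v_k$ denotes its value at a fixed coalition of size $k$. Its law is invariant under permutations of $N$ and under the *duality* $v(A)\mapsto1-v(N\setminus A)$. Two coalitions are *neighbours* if they differ by one criterion. Put
$$L_A=\max_{i\in A}v(A\setminus\{i\}),\qquad H_A=\min_{i\notin A}v(A\cup\{i\}).$$
We use four standard properties.

- **(P1)** The $d$ values, once sorted, are distributed as $d$ sorted independent uniform variables, and $\operatorname{vol}\Theta=e_n/d!$ [14].
- **(P2)** Under the uniform law on a polytope closed under coordinatewise minimum and maximum, bounded increasing functions have nonnegative covariance [15]. This applies to $v$, also after conditioning on bounds on individual values.
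- **(P3)** If $f$ is concave, then $t\mapsto\mathbb P(f(v)>t)$ is log-concave [16].
- **(P4)** Given the values at all coalitions whose size has one parity, the others are independent, and $v(A)$ is uniform on $[L_A,H_A]$.

Let
$$p_k=\binom nk\Big/d,\qquad\theta_k=p_1+\dots+p_k,\qquad s_k=\frac{p_k}{k+1}=\frac{p_{k+1}}{n-k}.$$
By (P1),
$$\sum_{k=1}^{n-1}p_k\,\mathbb P(v_k\le t)=t.\tag{1}$$
Also by (P1), the covariances of the events $\{v(A)\le t\}$ and $\{v(B)\le t'\}$ sum, over all pairs $(A,B)$, to at most $d\,t(1-t)$. They are nonnegative by (P2) and invariant under permutations. Hence, if $|A|=k$, $|A\setminus B|=i$ and $|B\setminus A|=j$,
$$0\le\operatorname{Cov}\big(\mathbf 1_{v(A)\le t},\mathbf 1_{v(B)\le t'}\big)\le\frac{t(1-t)}{p_k\binom ki\binom{n-k}j}.\tag{2}$$

### 2.2. Conventions

We assume that $n$ is large, since bounded $n$ can be handled by rejection sampling. The letters $a,b,c$ denote fixed nonnegative integers. The notation $\tilde O$ hides powers of $\ln n$, and *negligible* means $O(n^{-b})$ for every $b$. Running times count arithmetic operations and draws of uniform variables.

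**Definition 1.** *A coalition $A$ is* central *if $\big||A|-n/2\big|\le\sqrt n\ln n$, and* nearly central *if this holds up to an additive constant $C$. A family is* homogeneous *if its members are nearly central and their sizes have the same parity. It is* small *if it is homogeneous and has at most $(\ln n)^C$ members.*

Statements involving these notions hold for every fixed $C$. Implied constants and powers of $\ln n$ may depend on $C$, but the ranges and numbers of rounds chosen below do not.

The fraction of noncentral coalitions is negligible. For $|k-n/2|=O(\sqrt n\ln n)$, the usual binomial estimates give
$$p_{k+1}/p_k\to1,\qquad p_k\ge e^{-O(\ln^2n)},\qquad\theta_k(1-\theta_k)=O(\sqrt n\,p_k).\tag{3}$$
Finally, let $R=\lceil\ln n\rceil^3$, and define the *distance* between $A$ and $B$ as $\min\{|A\triangle B|,\,n-|A\triangle B|\}$.

## 3. The local structure of a uniform capacity

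### 3.1. Margins

The interval $[L_A,H_A]$ is close to $[\theta_{k-1},\theta_k]$, where $k=|A|$. We work with the rescaled differences.

**Definition 2.** *The* margins *of $A$ are $z^+=(H_A-\theta_k)/s_k$ and $z^-=(\theta_{k-1}-L_A)/s_{k-1}$.*

Thus $H_A-L_A=p_k\gamma_k(z)$, where
$$\gamma_k(z)=1+\frac{z^+}{k+1}+\frac{z^-}{n-k+1}.$$
The following estimate is proved in the Appendix.

**Proposition 1.** *There is $\kappa>0$ such that, for $|k-n/2|=O(\sqrt n\ln n)$, both margins satisfy $\mathbb P(|z^\pm|>x)=O(ne^{-\kappa x})$. Moreover, for $|t|\le R$ and up to a negligible error,*
$$(n-k)\,\mathbb P(v_{k+1}\le\theta_k+s_kt)-(k+1)\,\mathbb P(v_k>\theta_k+s_kt)=t.\tag{4}$$

A *field* is a random map $\xi=(\xi^+,\xi^-)$ from coalitions to $[-R,R]^2$. Fields are set to zero outside the band $\big||A|-n/2\big|\le2\sqrt n\ln n$. The *true field* $\xi_*$ consists of the margins of $v$, truncated to $[-R,R]$.

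We write $\xi[S]$ for the law of $\xi$ on a family $S$. For a signed measure $\nu$ of total mass zero, $\|\nu\|$ is the supremum of $\nu f=\int f\,d\nu$ over functions $f$ that are 1-Lipschitz for the maximum norm. For a difference of two laws, this is their Wasserstein distance. It is subadditive over product laws.

### 3.2. Distant coalitions

Under positive association, covariances control dependence [17]. We need the following form of this principle.

**Proposition 2.** *Let a homogeneous family $S$ of size at most $n^c$ be partitioned into families $S_1,\dots,S_m$ at mutual distance at least $r=3b+2c+5$. Then $\|\xi_*[S]-\bigotimes_j\xi_*[S_j]\|=O(n^{-b})$.*

*Proof.* Let $X=(X_i)$ and $Y=(Y_j)$ be vectors of indicators of the form $\mathbf 1_{v(B)>t}$. We claim that their joint law is within total variation $2\sum_{i,j}\operatorname{Cov}(X_i,Y_j)$ of the product of their laws.

Reveal the $X_i$ in order. Given $X_{<i}$, the laws of $Y$ under $X_i=1$ and under $X_i=0$ are stochastically ordered, by (P2). A monotone coupling bounds their total variation distance by the difference of the means of $\sum_jY_j$. Hence revealing $X_i$ moves the conditional law of $Y$ by at most $2\sum_j\operatorname{Cov}(X_i,Y_j\mid X_{<i})$ on average. Moreover, revealing an earlier $X_l$ lowers the expected conditional covariance of $X_i$ and $Y_j$ by
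$$\operatorname{Cov}(X_i,X_l\mid X_{<l})\operatorname{Cov}(Y_j,X_l\mid X_{<l})\big/\operatorname{Var}(X_l\mid X_{<l})\ge0.$$
The claim follows by summing over $i$.

Now round $\xi_*$ to a grid of mesh $n^{-b}$. On $S$, the result is a function of $\tilde O(n^{b+c+1})$ indicators attached to neighbours of members of $S$. For nearly central coalitions at distance at least $r-2$, the product of binomial coefficients in (2) is $\Omega(n^{r-2})$. Indeed, $\min(i,k-i)+\min(j,n-k-j)$ is the Hamming distance from $B$ to $\{\emptyset,A,N\setminus A,N\}$. By (3), indicators attached to different $S_j$ thus have covariance $O(n^{5/2-r})$. These covariances sum to $\tilde O(n^{-b-1/2})$. Apply the claim to each $S_j$ against the union of the later ones. □

### 3.3. A recursion on margins

Given a field $\xi$ and fresh independent uniform variables $U_B$, define a field $\Gamma\xi$ as follows. For $|A|=k$,
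$$\begin{aligned}(\Gamma\xi)^+(A)&=\min\Big\{R,\ \min_{B\supset A}\big[(n-k)\,U_B\,\gamma_{k+1}(\xi(B))-\xi^-(B)\big]\Big\},\\(\Gamma\xi)^-(A)&=\min\Big\{R,\ \min_{B\subset A}\big[k\,(1-U_B)\,\gamma_{k-1}(\xi(B))-\xi^+(B)\big]\Big\},\end{aligned}\tag{5}$$
where $B$ ranges over the neighbours of $A$. Without the truncation at $R$, these are the margins of $A$ after each neighbour has been resampled as $L_B+U_B(H_B-L_B)$.

Consider $\Gamma^T\xi$ for a constant $T$, and number the rounds $1,\dots,T$ backwards from the last one. Call $(j,B)$ *active* if the variable $U_B$ of round $j$ is within $12R/n$ of $0$ or $1$. An inactive neighbour contributes a term larger than $R$ to (5) and can be ignored.

A *path* from a root $A$ is a walk $A=A_0,A_1,\dots,A_j$ through neighbours such that $(i,A_i)$ is active for $1\le i\le j$. The ends of the paths of length $T$ are the *leaves* of $A$. We record three facts.

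- **(F1)** On a homogeneous family of polynomial size, the laws of $\Gamma^T\xi_*$ and $\xi_*$ are at negligible total variation distance. This follows from (P4) and Proposition 1.
- **(F2)** Given the variables $U$, $(\Gamma^T\xi)(A)$ is an $O(1)$-Lipschitz function of $\xi$ at the leaves of $A$. There are $\tilde O(1)$ paths from $A$, in expectation and also except with negligible probability. Indeed, each number of active neighbours is binomial with mean $24R$.
- **(F3)** Only $O(n^{(T+r)/2})$ walks of length $T$ from a given coalition end at distance less than $r$ from a given target. To see this, set aside the $O(1)$ criteria on which the start differs from the target, or from its complement. Fewer than $r$ other criteria are changed an odd number of times, and every remaining changed criterion takes at least two steps.

Since fields are bounded, events of negligible probability will be ignored when estimating $\|\cdot\|$.

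**Definition 3.** *A* model *is a field $\xi$, with a possibly trivial random environment, for which there is a constant range $r$ such that, given the environment, restrictions of $\xi$ to families at mutual distance at least $r$ are independent. For a model, $\xi[S]$ denotes the law given the environment. The model has* order $a$ *if*
$$\mathbb E\,\|\xi[S]-\xi_*[S]\|=\tilde O(n^{-a})$$
*uniformly over small $S$. It is* symmetric *if its environment is trivial and its law is invariant under permutations of $N$.*

Environments are needed only in Section 5. Every model has order $0$. If $\xi$ has order $a$, so does $\Gamma^T\xi$, by (F1) and (F2). The dependence within $S$ is measured by
$$J(\xi,S)=\xi[S]-\bigotimes_{A\in S}\xi[A].$$
The key property of $\Gamma$ is that it makes this dependence more accurate by a factor $n$. The proof is given in the Appendix.

**Proposition 3.** *Let $\xi$ be a model of order $a$, let $T$ be a sufficiently large constant, and put $\eta=\Gamma^T\xi$. For small $S$:*

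*(i) $\mathbb E\,\|J(\eta,S)-J(\xi_*,S)\|=\tilde O(n^{-a-1})$.*

*(ii) Suppose that $\xi$ is symmetric, $Z\in S$, and $F,h$ are measurable with $|F(z)|\le h(z_Z)\le2R$. Then $|J(\eta,S)F|\le\tilde O(1/n)\,\mathbb E\,h(\eta(Z))$, up to a negligible error.*

Taking $\xi=0$ and $h=R$ gives
$$\|J(\xi_*,S)\|=\tilde O(1/n).\tag{6}$$

### 3.4. An equation for a single coalition

Let $\zeta$ be a field with permutation-invariant law, and let $|A|=k$. For $|t|\le R$ put
$$\varphi_k^\pm(t;\zeta)=\mathbb E\,\frac{(t+\zeta^\mp(B))_+}{\gamma_{k\pm1}(\zeta(B))},\qquad|B|=k\pm1.$$
Let $\Psi_k(\zeta)$ be the law that $(\Gamma\zeta)(A)$ would have if the $\zeta(B)$ were independent. Its two coordinates are independent. With $m^+=n-k$ and $m^-=k$, they satisfy
$$\mathbb P(z^\pm>t)=\big(1-\varphi_k^\pm(t;\zeta)/m^\pm\big)^{m^\pm},\qquad-R\le t<R.\tag{7}$$

Define the correction $D_k(\zeta)=(\Gamma\zeta)[A]-\Psi_k(\zeta)$. Conditioning on the variables $U$ expresses it as an average of $O(1)$-Lipschitz images of $J(\zeta,S)$, where $S$ is the set of active neighbours of $A$. In particular, $\|D_k(\xi_*)\|=\tilde O(1/n)$ by (6).

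For $0\le x\le R$, let $f_x(z)=(z^+-x)_+$ and
$$\rho(x;\zeta)=D_k(\zeta)f_x+(\Gamma\zeta)[A]\big(f_x\cdot(1/\gamma_k-1)\big).\tag{8}$$
The last test function has supremum and Lipschitz constant $\tilde O(1/n)$. Hence $\rho(x;\xi_*)=\tilde O(1/n)$.

Put $y(x)=\xi_*[A](f_x/\gamma_k)$. By (P4), the two terms of (4) are $\varphi_k^+(t;\xi_*)$ and $\varphi_{k+1}^-(-t;\xi_*)$, up to negligible errors. With the same precision, for $x\ge0$,
$$\varphi_{k+1}^-(-x;\xi_*)=y(x),\qquad\varphi_k^+(x;\xi_*)=x+y(x).\tag{9}$$
Combining (F1) with (7)–(9) gives, again up to a negligible error,
$$y(x)=\int_x^R\Big(1-\frac{t+y(t)_+}{n-k}\Big)_+^{n-k}dt+\rho(x;\xi_*).\tag{10}$$

The integrand is $2e^{-t}$-Lipschitz in $y(t)$. By Gronwall's lemma, a uniform error $\varepsilon$ in this equation changes its solution by at most $e^2\varepsilon$. The dual equation determines $y'(x)=\varphi_k^+(-x;\xi_*)$, and with it $\varphi_{k+1}^-(x;\xi_*)=x+y'(x)$. These equations therefore determine all the functions $\varphi$ on $[-R,R]$.

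**Proposition 4.** *On a small family, the margins of $v$ are within Wasserstein distance $\tilde O(1/n)$ of independent logistic variables, whose law is $\mathbb P(z>t)=1/(1+e^t)$.*

*Proof.* The function $\ln(1+e^{-x})$ satisfies (10) and its dual up to $\tilde O(1/n)$. Hence $\varphi_k^\pm(t;\xi_*)=\ln(1+e^t)+\tilde O(1/n)$. Conclude with (7), the bound on $D_k(\xi_*)$, (F1) and (6). □

**Example 1.** For a single central coalition of size $k$, every value in $[0,1]$ is locally consistent. Its actual law is nearly uniform on $[\theta_{k-1},\theta_k]$, an interval of length $O(n^{-1/2})$. It exceeds $\theta_k$ with probability $(\ln2+o(1))/(k+1)$. A generator that orders coalitions by size therefore has total variation error $\Omega(1/n)$ already on one coalition.

## 4. Generating a capacity on a family of coalitions

### 4.1. Raising the order of a model

Proposition 3 improves the dependence between coalitions, but not the law at a single coalition. That law is recovered from (10), whose remainder is insensitive to the current error. Algorithm 1 combines the two steps.

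> **Algorithm 1: Raising the order**
>
> **Input:** a symmetric model $\xi$ of order $a$.
>
> 1. Put $\eta=\Gamma^T\xi$, with $T$ as in Proposition 3. Fix a grid of mesh $\varepsilon=n^{-a-1}$.
> 2. For each size $k$ in the band, estimate by simulation the laws of $\eta(A)$ and $(\Gamma\eta)(A)$, rounded to the grid. Deduce estimates of $D_k(\eta)$, of $\rho(\cdot;\eta)$ and of its dual.
> 3. Solve (10) and its dual with $\rho(\cdot;\eta)$ in place of $\rho(\cdot;\xi_*)$. Use (9) and (7) to estimate $\Psi_k(\xi_*)$.
> 4. Find the probability law $\nu_k$ on the grid that is closest, in $\|\cdot\|$, to the sum of the estimates of $\Psi_k(\xi_*)$ and $D_k(\eta)$.
> 5. Let $Q_k$ be the random map that rounds to the grid and then follows an optimal coupling from the estimated law of $\eta(A)$ to $\nu_k$.
>
> **Output:** the field $A\mapsto Q_{|A|}(\eta(A))$, with independent applications of the maps.

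The choices made near the ends of the band, and at grid points of estimated mass zero, are immaterial.

**Proposition 5.** *For every $a$, a symmetric model of order $a$ can be constructed in time $n^{O(a+1)}$, except with negligible probability. Each of its values can then be evaluated by consulting $\tilde O(n)$ random variables on average.*

*Proof.* Start from $\xi=0$ and apply Algorithm 1 $a$ times. Each output is a symmetric model. To evaluate it, scan the $n$ neighbours and recurse into the active ones only, storing each random variable when first drawn. The depth is constant, so (F2) gives the cost.

*Single coalitions.* The grid has $\tilde O(\varepsilon^{-2})$ points. Hence $\tilde O(n\varepsilon^{-4})$ simulations estimate each rounded law within total variation $\varepsilon$, except with negligible probability.

Proposition 3(i) gives $\|D_k(\eta)-D_k(\xi_*)\|=\tilde O(\varepsilon)$. Since $\Gamma\eta$ has order $a$, equation (8) then gives $|\rho(x;\eta)-\rho(x;\xi_*)|=\tilde O(\varepsilon)$.

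The function $y$ is 2-Lipschitz. So the integral in (10) can be replaced by its right-endpoint Riemann sum, with error $\tilde O(\varepsilon)$. The resulting equation is solved backwards from $R$ and obeys the same Gronwall bound. We obtain the survival functions (7) of $\Psi_k(\xi_*)$ with uniform error $\tilde O(\varepsilon)$. Running minima make them monotone without increasing this error.

Steps 4 and 5 are linear programs. By (F1), the rounded law $\xi_*[A]$ is a candidate in step 4 at distance $\tilde O(\varepsilon)$. Hence the output $\xi'$ satisfies $\|\xi'[A]-\xi_*[A]\|=\tilde O(\varepsilon)$. Since $\eta$ has order $a$, the mean displacement $h_k(z)=\mathbb E|Q_k(z)-z|_\infty$ satisfies $\mathbb E\,h_k(\eta(A))=\tilde O(n^{-a})$.

*Small families.* Let $f$ be 1-Lipschitz, and let $Qf$ be its mean after the maps $Q_k$ have been applied to all coordinates. Then
$$(\xi'[S]-\xi_*[S])f=\Big(\bigotimes_A\xi'[A]-\bigotimes_A\xi_*[A]\Big)f+\big(J(\eta,S)-J(\xi_*,S)\big)f+J(\eta,S)(Qf-f).$$
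The first two terms are $\tilde O(\varepsilon)$. Applying the maps one at a time gives $Qf-f=\sum_{Z\in S}F_Z$ with $|F_Z(z)|\le h_{|Z|}(z_Z)$. By Proposition 3(ii), the third term is $\tilde O(\varepsilon)$ too. □

### 4.2. Families of polynomial size

A family of polynomial size may have strong dependences. Further rounds of $\Gamma$ reduce it to small groups that are far apart.

**Proposition 6.** *Let $\xi$ be a model of order $a$. For every $c$ there is $T$ such that every homogeneous family $S$ of size at most $n^c$ satisfies*
$$\mathbb E\,\|(\Gamma^T\xi)[S]-\xi_*[S]\|=\tilde O(n^{c-a}).$$

*Proof.* Let $r$ be at least $3a+2c+7$ and at least the range of $\xi$. Take $T=r+2a+4c$.

Consider two walks of length $T$ from roots in $S$ that share no pair $(j,B)$ with $j\ge1$. Both are paths with probability $(24R/n)^{2T}$. By (F3), the expected number of such pairs of paths ending at distance less than $r$ is $\tilde O(n^{2c-(T-r)/2})=\tilde O(n^{-a})$.

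Suppose that there is no such pair. Then any two paths ending at distance less than $r$ meet. So if one end is a leaf of a root $A$, the other is also a leaf of $A$. Join leaves at distance less than $r$. Each resulting component lies among the leaves of one root, and is therefore small.

There are $\tilde O(n^c)$ leaves, and the components are at mutual distance at least $r$. They are independent under $\xi$, and independent up to $O(n^{-a})$ under $\xi_*$ by Proposition 2. On each component the two laws differ by $\tilde O(n^{-a})$ in expectation. Conclude with (F2) and (F1). □

Let $v^\circ$ agree with $v$ on central coalitions, and equal $0$ on smaller and $1$ on larger ones. By Proposition 1 and monotonicity, $|v(A)-v^\circ(A)|$ is negligible except with negligible probability.

**Theorem 1.** *For every constant $c\ge1$ there is a randomized algorithm with the following properties. After a preprocessing in time $n^{O(c)}$, it gives access to a random capacity $\tilde v$, each value being computed on demand in expected time $\tilde O(n^3)$. For every family $\mathcal A$ of at most $n^c$ coalitions, the laws of $\tilde v$ and $v^\circ$ on $\mathcal A$ are within total variation $n^{-c}$.*

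*Proof.* Take a model $\xi$ of order $3c+3$. Let $\eta=\Gamma^T\xi$ be given by Proposition 6 for families of size $n^{c+1}$. For $A$ of even size $k$ in the band, draw $\tilde v(A)$ uniformly in
$$[\theta_{k-1}-s_{k-1}\eta^-(A),\ \theta_k+s_k\eta^+(A)].$$
For $A$ of odd size, draw $\tilde v(A)$ uniformly between the largest value of its lower neighbours and the smallest value of its upper neighbours. This is possible because the intervals used for different even sizes are disjoint and ordered.

Suppose first that $\mathcal A$ is nearly central. Its values involve $\eta$ on at most $n^{c+1}$ even coalitions. With the true margins in place of $\eta$, they would have exactly the law of $v$, by (P4). Changing the margins of one coalition by $\delta$ changes its uniform law by $O(\delta)$ in total variation. The total error is therefore
$$n^{c+1}\cdot\tilde O(n^{c+1-(3c+3)})=\tilde O(n^{-c-1}).$$
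Finally, set the noncentral values to $0$ or $1$. The result is a capacity. Each value consults $\tilde O(n^2)$ stored variables on average, at cost $O(n)$ each. □

Before the last replacement, the algorithm approximates $v$ itself on nearly central families. We use this version next.

## 5. Bayesian choice, ranking and sorting

### 5.1. A compact formulation

A sequence of $q$ answers may have prior probability $2^{-q}$, so rejection sampling cannot turn Theorem 1 into a posterior sampler. We need a convex description of the prior. The next theorem is a counterpart, for volumes, of the compact formulation in [1].

**Theorem 2.** *For every constant $c\ge1$ there is a randomized polynomial-time algorithm with the following property. Given a family $\mathcal A$ of at most $n^c$ central coalitions, it outputs a family $\mathcal B\supseteq\mathcal A$ and a polytope*
$$K=\{w\in\mathbb R^{\mathcal B}:\ l_B\le w_B\le u_B,\quad w_B\le w_{B'}\text{ for neighbours }B\subset B'\text{ in }\mathcal B\}.$$
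*The projection on $\mathcal A$ of the uniform law on $K$ is at expected total variation distance at most $n^{-c}$ from the law of $v$ on $\mathcal A$.*

*Proof.* Take a uniform capacity $v^{(0)}$ as environment, and let $\xi_0$ be its field of truncated margins. It is deterministic given the environment, so each $\Gamma^t\xi_0$ is a model.

We first show that, for every $b$ and all sufficiently large constants $t$,
$$\mathbb E\,\|(\Gamma^t\xi_0)[A]-\xi_*[A]\|=\tilde O(n^{-b}).\tag{11}$$
Take a partition of unity on $[-R,R]^2$ made of $\tilde O(n^{2b})$ functions $f$, each $O(n^b)$-Lipschitz with support of diameter $O(n^{-b})$. By (F1), it suffices to show that each $(\Gamma^t\xi_0)[A]f$ has variance $\tilde O(n^{-6b})$.

This variance is $\operatorname{Cov}(f(Y),f(Y'))$, where $Y,Y'$ are computed from the same $v^{(0)}$ with independent families $U,U'$. It equals $\mathbb E\operatorname{Cov}(f(Y),f(Y')\mid U,U')$. If the two sets of leaves are at distance at least $r=21b+7$, Proposition 2 bounds the conditional covariance by $O(n^{-6b})$. By (F3), they are closer with probability $\tilde O(n^{-(t-r)/2})$. This proves (11).

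By induction, (11) and Proposition 3(i) show that $\Gamma^t\xi_0$ has any prescribed order for a suitable $t$. Apply Proposition 6 and the two resampling steps in the proof of Theorem 1. We obtain a constant $t$ with the following property: after $t$ rounds of alternate resampling by (P4), the law on $\mathcal A$ *given $v^{(0)}$* is at expected total variation distance $\tilde O(n^{-c-1})$ from the law of $v$.

Let $\mathcal B$ consist of the coalitions within Hamming distance $t$ of $\mathcal A$. Resampling only inside $\mathcal B$ has the same effect on $\mathcal A$ during $t$ rounds. It also preserves the conditional law given the values outside $\mathcal B$. By convexity of total variation, the law of $v$ on $\mathcal A$ given these outside values is at expected distance $\tilde O(n^{-c-1})$ from its unconditional law.

Given the outside values, $v$ is uniform on a polytope $K$ of the stated form. Here $l_B$ is the largest value of a lower neighbour outside $\mathcal B$, or $0$ if there is none, and $u_B$ is defined dually. These neighbours form a nearly central family of polynomial size. Generate their values by Theorem 1, with error $n^{-c-1}$. □

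### 5.2. Sampling the posterior

Let $\mathcal A$ contain the level sets of polynomially many alternatives. A *linear question* asks whether an affine function of the values of $v^\circ$ on $\mathcal A$ is nonnegative. This covers bounds on a weight, comparisons of two alternatives, and comparisons with a category threshold. For the questions "$v(A)\ge\lambda$?" of [1], with $n^{-c}\le\lambda\le1-n^{-c}$, using $v^\circ$ instead of $v$ changes no answer, except with negligible probability.

**Theorem 3.** *Fix $c\ge1$ and a family $\mathcal A$ of at most $n^c$ coalitions. Let the DM's capacity be uniform, and let any adaptive strategy ask $q$ linear questions. In time polynomial in $n$ and $q$, one can sample a law whose expected total variation distance from the posterior of $v^\circ$ on $\mathcal A$ is at most $n^{-c}$.*

*Proof.* Construct $K$ for the central members of $\mathcal A$, with error $n^{-c-1}$. Intersect it with the half-spaces given by the answers, and sample the intersection uniformly.

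Condition on $K$ and on the random choices of the strategy. The answers partition the parameter space into at most $2^q$ cells. If two laws are at total variation distance $\delta$, their conditional laws on the cells of a partition are at average distance at most $2\delta$. So the error is $O(n^{-c-1})$.

It remains to bound the time. A polytope of volume $V$ in a unit cube can be sampled within error $\varepsilon$ in time polynomial in its dimension, its number of constraints, $\ln(1/V)$ and $1/\varepsilon$ [18, 19]. By (P1), all values of $v$ are $2^{-3n}$ apart, except with probability $O(2^{-n})$. Hence, except with probability $O(n^{-c-1})$, the polytope $K$ contains a cube of side $2^{-3n}$. Cells of relative volume below $2^{-q-n}$ fill at most a fraction $2^{-n}$ of $K$, so the answers select one with probability $O(n^{-c-1})$. In all other cases $\ln(1/V)$ is polynomial. Stop the sampler if it exceeds the corresponding time bound. □

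Averaging over such samples estimates the expected regret of each choice, the probability of each pairwise preference, and the probability of each category. It also estimates the expected value of information of a candidate question. Each step of Bayesian elicitation over polynomially many candidate questions thus takes polynomial time.

The expectation over the answers cannot be removed.

**Proposition 7.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm samples the posterior of a central value within total variation $1/10$ for every list of bounds of positive prior probability.*

*Proof.* Let $|A|=n/2$. Take a graph on $N\setminus A$ with at least one edge, and let $M$ be its number of independent sets. Impose $v(A)\ge1/3$, $v(N\setminus\{i\})\le1/3$ for $i\in A$, and $v(A\cup e)\ge2/3$ for each edge $e$. The supersets of $A$ are then independent of the other coalitions.

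At most $M$ supersets have a value below $2/3$. Given which ones, their sorted values are those of independent uniform variables on $[1/3,2/3]$. So $v(A)-1/3\ge1/(100M)$ with probability at least $0.97$.

Now consider the $M$ coalitions $A\cup I$ with $I$ independent. Their values have a nonincreasing density with respect to the uniform monotone assignment in $[1/3,1]$. By (P2), $v(A)$ is stochastically smaller than the minimum of $M$ independent uniform variables on $[1/3,1]$. So $v(A)-1/3\le3/M$ with probability at least $0.98$.

A sample therefore locates $M$ within a factor $300$ with probability at least $0.85$. Given a graph with $g$ vertices and independence number $\alpha$, replace each vertex by $g+10$ nonadjacent copies. Then $2^{(g+10)\alpha}\le M\le2^{(g+10)\alpha+g}$, and the sample determines $\alpha$. □

## 6. The volume of the set of capacities

Proposition 4 also determines the normalizing constant of the prior to second order. The proof, given in the Appendix, conditions on alternate layers as in the entropy method of [10].

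**Theorem 4.** *The number $e_n=d!\operatorname{vol}\Theta$ of linear extensions of the Boolean lattice satisfies*
$$\ln e_n=\sum_{k=0}^n\ln\binom nk!+\frac{\pi^2}{3}\,\frac{2^n}{n}+\tilde O\Big(\frac{2^n}{n^2}\Big).$$

## 7. Discussion and conclusions

Under the uniform prior, the coalitions that do not appear in a decision problem can be integrated out in polynomial time. Unlike the generators of [4–8], the method never constructs the whole capacity. As in [1], the capacity is not restricted to a subclass such as the $k$-additive one.

The results have three limitations. First, they are asymptotic. The hidden powers of $\ln n$ are large, and no numerical tests are reported.

Second, the family $\mathcal A$ is fixed in advance, although the questions about it are adaptive. This covers the strategies of [1] that ask about level sets. We have not treated strategies that range adaptively over all coalitions.

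Third, Theorem 3 averages over the prior, and Proposition 1 shows that this prior is concentrated: a typical value $v(A)$ is within $O(n^{-1/2})$ of $\theta_{|A|}$. Coarse approximations of single values are therefore easy. The difficulty resolved here is the joint accuracy in total variation that conditioning requires. A real DM may give very atypical answers, and Proposition 7 excludes a total variation guarantee for all of them. Its proof uses exponentially fine digits, so the complexity of estimating posterior means to additive accuracy after arbitrary answers remains open.

## Appendix

**Proof of Proposition 1.**

*Step 1: the layers are roughly separated.* Put $t=\theta_k$, $\beta_j=\mathbb P(v_j\le t)$ and $\alpha_j=1-\beta_j$. If a coalition of size $j+1$ has value at most $t$, so do its $j+1$ lower neighbours. Chebyshev's inequality for the average of their indicators, together with (2), gives
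$$\beta_{j+1}\alpha_j^2\le\frac{\beta_j}{j+1}+\frac{t(1-t)}{p_j\,j(n-j)},\qquad1\le j\le n-2.$$
For $j=k$ the right side is $O(1/n)$. So $\alpha_k$ or $\beta_{k+1}$ is $O(n^{-1/3})$, and by duality we may assume the latter. Then $\alpha_j\ge1/2$ for $j>k$.

Multiply the inequality by $p_{j+1}\le2p_j$ and sum over $j>k$. The sum $\sigma=\sum_{j>k}p_j\beta_j$ satisfies
$$\sigma\le p_{k+1}\beta_{k+1}+O(\sigma/n)+O\big(t(1-t)\ln n/n\big).$$
With (1) and (3), we obtain the self-dual conclusion
$$\sum_{j\le k}p_j\,\mathbb P(v_j>\theta_k)=\sum_{j>k}p_j\,\mathbb P(v_j\le\theta_k)=O(p_kn^{-1/3}).\tag{12}$$

Let $\delta=p_kn^{-1/4}$. Equation (1) at $\theta_k-\delta$, with (12) for $k-1$, gives $\mathbb P(v_k>\theta_k-\delta)\ge n^{-1/4}-O(n^{-1/3})$. On the other hand, $\mathbb P(v_k>\theta_k)=O(n^{-1/3})$. By (P3), $\mathbb P(v_k>\theta_k+x\delta)\le e^{-x}$ for $x\ge0$.

Call an event *rare* if its probability is $\exp(-\Omega(n^{1/20}))$. By (3), such a probability is negligible even after division by $s_k$. By the last bound and its dual, outside a rare event,
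$$\theta_{k-1}-p_kn^{-1/5}\le v_k\le\theta_k+p_kn^{-1/5}.\tag{13}$$
Now evaluate (1) at $\theta_k+s_kt$, for $|t|\le n^{5/6}$. Up to rare events, each layer $j<k$ contributes $p_j$ and each layer $j>k+1$ contributes $0$. This proves (4) throughout that range.

Let $|A|=k$. Applying (13) to its neighbours gives $H_A\ge\theta_k-2p_kn^{-1/5}$ and $H_A-L_A\le4p_k$ outside a rare event. By (P4), $v(A)$ lies in the top $n$-th of $[L_A,H_A]$ with conditional probability $1/n$. So (13) also shows that $H_A>\theta_k+2p_kn^{-1/5}$ is rare. With the dual bounds, both margins are $O(n^{4/5})$ and $\gamma=1+o(1)$ outside a rare event.

*Step 2: the margins are of order one.* Let $Y$ be the margin $z^+$ of $A$. For an upper neighbour $B$, let $W_B$ be minus its margin $z^-$. By (P4), equation (4) reads
$$t=\mathbb E\frac{(t-W_B)_+}{\gamma_{k+1}}-\mathbb E\frac{(Y-t)_+}{\gamma_k}+o(1),\qquad|t|\le n^{5/6}.\tag{14}$$
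Here each expectation is restricted to the event that the margins concerned are $O(n^{4/5})$. Subtracting (14) at $t$ from (14) at $t+1$ yields
$$\mathbb P(W_B<t+1)+\mathbb P(Y>t)\ge1-o(1).\tag{15}$$

Choose $w$ with $\mathbb P(W_B<w)=1/10$, so that $w=O(n^{4/5})$. The indicator of $\{W_B<w\}$ is the product of the indicators of $\{v(A')<\theta_k+s_kw\}$ over the lower neighbours $A'$ of $B$. For binary variables, $\sum X_i-\prod X_i$ is increasing. Hence, by (P2), the covariance of two such products is at most the sum of the covariances between their factors.

For distinct upper neighbours $B,B'$ of $A$, this sum has three kinds of terms:

- the pair $(A,A)$, contributing at most $\mathbb P(v(A)\ge\theta_k+s_kw)=o(1)$;
- $O(n)$ pairs at Hamming distance 2, each contributing $O(n^{-3/2})$ by (2);
- $O(n^2)$ pairs at Hamming distance 4, each contributing $O(n^{-7/2})$.

By Chebyshev's inequality, with probability $1-o(1)$ at least $(n-k)/20$ upper neighbours have $W_B<w$ and $\gamma_{k+1}\le2$. Conditionally, each of them independently has $v(B)\le\theta_k+s_k(w+100)$ with probability at least $50/(n-k)$. Together with (15), this gives
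$$\mathbb P(Y>w+100)\le e^{-5/2}+o(1)<0.09,\qquad\mathbb P(Y>w-1)>0.8.$$
By (P3), $\mathbb P(Y>w+x)=O(e^{-\kappa x})$ for an absolute $\kappa>0$.

The number $w'$ with $\mathbb P(Y>w')=1/10$ lies in $[w-1,w+100]$. The dual argument, started from $w'$, therefore gives $\mathbb P(W_B<w-x)=O(e^{-\kappa x})$. Equation (14) at $t=w$ now shows that $w=O(1)$. Thus margins of both kinds have exponential upper tails. The lower tails follow from $Y\ge\min_BW_B$, its dual, and a union bound. □

**Proof of Proposition 3.**

*A coupling.* Fix $Z\in S$ and order the roots with $Z$ first. Give each root $A$ its own independent copy $U^A$ of the variables of all $T$ rounds. Say that $A$ *reads* $(j,B)$ if, in its own copy, $B$ is a neighbour of the end of a path of length $j-1$ from $A$.

Define a shared family $U$ by taking each variable from the first root that reads it, and from $Z$ if no root does. The choice at round $j$ depends only on rounds $1,\dots,j-1$. So $U$ consists of independent uniform variables. The computation at $Z$ is always the same under $U$ and $U^Z$.

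Let $I_A$ be the set of criteria changed along the paths from $A$ in its own copy. Let $I_0$ be the union of those sets $A\triangle A'$ and $N\setminus(A\triangle A')$, for $A,A'\in S$, that have at most $3T$ elements. Let $G$ be the event that:

- the sets $I_0$ and $I_A$, $A\in S$, are pairwise disjoint;
- no path from a root other than $Z$ changes a criterion twice.

*On $G$, every root has the same computation under $U$ and under its own copy.* Suppose that distinct roots $A,A'$ both read $(j,B)$, and that it is active for $A$. Then $A\triangle A'=P\triangle P'\triangle\{i\}$, with $P\subseteq I_A$, $P'\subseteq I_{A'}$ and $|P|+|P'|<2T$. Hence $A\triangle A'\subseteq I_0$, and disjointness forces $A\triangle A'\subseteq\{i\}$. This is impossible for distinct coalitions of the same parity. So a variable read by several roots is inactive for all of them.

*On $G$, leaves of distinct roots are at distance at least $T$.* Write the leaves as $A\triangle P$ and $A'\triangle P'$, where $A'\ne Z$ and hence $|P'|=T$. Let $W$ be $A\triangle A'$ or its complement. Either $|W|>3T$, or $P'$ is disjoint from $W$ and $P$. In both cases $|W\triangle P\triangle P'|\ge T$.

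*The probability of $G$.* Apply to $U^Z$ a uniform random permutation of $N$ preserving $Z$. This does not change its law. Condition on $U^Z$ before the permutation, assuming as in (F2) that it has $\tilde O(1)$ paths. The sets $I_A$ are then independent, and by symmetry each contains a given criterion with probability $\tilde O(1/n)$. Also $|I_0|=\tilde O(1)$. The expected number of paths from a root other than $Z$ that repeat a criterion is at most
$$\sum_{j\le T}j^2n^{j-1}(24R/n)^j=\tilde O(1/n).$$
So $G$ fails with *conditional* probability $\tilde O(1/n)$.

*Proof of (i).* Let $f$ be 1-Lipschitz and let $\zeta\in\{\xi,\xi_*\}$. Condition on all the uniform variables and on the environment. Let $M_1(\zeta)$ be the mean of $f$ when all roots use $U$ and one copy of $\zeta$. Let $M_2(\zeta)$ be its mean when each root uses its own $U^A$ and its own independent copy of $\zeta$. Then $J(\Gamma^T\zeta,S)f$ is the average of $M_1(\zeta)-M_2(\zeta)$ over the uniform variables.

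Take $T$ at least $3a+10$ and at least the range of $\xi$. On $G$ we have $M_1(\xi)=M_2(\xi)$, and $|M_1(\xi_*)-M_2(\xi_*)|=O(n^{-a-1})$ by Proposition 2.

Off $G$, fact (F2) bounds each $|M_i(\xi)-M_i(\xi_*)|$, uniformly in $f$, by a constant times a sum of at most $|S|$ terms $\|\xi[E]-\xi_*[E]\|$. Each $E$ is a small set of leaves, independent of the environment. These terms have expectation $\tilde O(n^{-a})$, and $G$ fails with probability $\tilde O(1/n)$. With (F1), this proves (i).

*Proof of (ii).* Use $F$ in place of $f$. Again $M_1(\xi)=M_2(\xi)$ on $G$. Both are always bounded in absolute value by $\mathbb E[h(\eta(Z))\mid U^Z]$. Since $\xi$ is symmetric, this bound is unchanged by the random permutation above. The conditional estimate for the failure of $G$ gives (ii). □

**Proof of Theorem 4.** By Stirling's formula, it suffices to show that
$$\ln\operatorname{vol}\Theta=\sum_{k=1}^{n-1}\binom nk\ln p_k+\frac{\pi^2}{3}\frac{2^n}{n}+\tilde O(2^n/n^2).\tag{16}$$
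Let $\Lambda(t)=1/(1+e^{-t})$, and for central $k$ put
$$g_k(x)=\frac1{p_k}\,\Lambda\Big(\frac{\theta_k-x}{s_k}\Big)\Lambda\Big(\frac{x-\theta_{k-1}}{s_{k-1}}\Big),\qquad\tau_k=\frac{\pi^2}{6}\Big(\frac1{k+1}+\frac1{n-k+1}\Big).$$
The integral of $g_k$ is $1$ up to a negligible error. We use
$$\int_{\mathbb R}\frac{\ln(1+e^t)}{1+e^t}\,dt=\int_0^1\frac{-\ln u}{1-u}\,du=\frac{\pi^2}{6},\qquad\sum_{k\text{ odd}}\binom nk\tau_k=\frac{\pi^2}{3}\frac{2^n}{n+1}+O(1).$$

*Upper bound.* The left side of (16) is the differential entropy of $v$. By (P4) and subadditivity, it is at most the sum of the entropies of the odd values, plus the sum of $\mathbb E\ln(H_A-L_A)$ over the even coalitions. A noncentral term is at most $0\le\ln p_k+n$, and such terms form a negligible fraction.

For central even $A$, Propositions 1 and 4 show that the margins have mean $\tilde O(1/n)$. So
$$\mathbb E\ln(H_A-L_A)\le\ln p_k+\mathbb E(\gamma_k-1)=\ln p_k+\tilde O(n^{-2}).$$

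For central odd $A$, the entropy is at most $-\mathbb E\ln g_k(v(A))$, up to a negligible error. Margins outside $[-R,R]$ contribute negligibly, by (3) and Proposition 1. By (P4) and Proposition 4, the first logistic factor contributes
$$\mathbb E\Big[\frac1{(k+1)\gamma_k}\int_{-\infty}^{z^+}\ln(1+e^t)\,dt\Big]=\frac{\pi^2}{6(k+1)}+\tilde O(n^{-2}).$$
The second factor is dual. The entropy is thus at most $\ln p_k+\tau_k+\tilde O(n^{-2})$. Summing gives the upper bound.

*Lower bound.* Every law on $\Theta$ has entropy at most $\ln\operatorname{vol}\Theta$. Draw the odd values independently. For central $k$, use $g_k$ restricted to $[\theta_{k-1}-Rs_{k-1},\,\theta_k+Rs_k]$ and normalized. Its entropy is $\ln p_k+\tau_k$ up to a negligible error. For other $k$, use the uniform law on $[\theta_{k-1},\theta_k]$.

Then draw each even value uniformly in $[L_A,H_A]$. This interval always has length at least $p_k/2$, so the result is a capacity. If both adjacent layers are central, independence gives, for $|t|\le R$ and up to a negligible error,
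$$\mathbb P(z^\pm>t)=\Big(1-\frac{\ln(1+e^t)}{m^\pm}\Big)^{m^\pm}=\frac1{1+e^t}+O(1/n).$$
The margins are always $O(n)$ here, so they have mean $\tilde O(1/n)$ and second moment $\tilde O(1)$. Hence $\mathbb E\ln(H_A-L_A)=\ln p_k+\tilde O(n^{-2})$. The remaining even coalitions form a negligible fraction. Summing the entropies gives the lower bound in (16). □
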